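\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\uw}{\underline{\omega}}
\DeclareMathOperator{\diag}{diag}

\title{Sharp stability thresholds for local synaptic regulation\\
under low-gain global homeostasis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neurons control their ion channels through global feedback on synthesis and local
feedback on degradation. Aljaberi, Bellotti, O'Leary and Forni modeled both
mechanisms and gave a local stability theorem. It requires a small global gain,
sufficiently fast local adaptation, and an equilibrium away from the barrier that
keeps degradation rates positive. We keep the small global gain, remove the
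hypothesis on the equilibrium, and replace fast adaptation by an explicit
inequality that does not involve the transport network. If synthesis is cut off at
zero and the soma contributes to the activity readout, this inequality gives
\emph{global} stability, with a gain bound independent of the leak of the global
controller. For thin barriers the inequality is sharp over the class of all
networks. On trees we find the corresponding sharp threshold for local stability.
\end{abstract}

\section{Introduction}
The channels and receptors of a neuron turn over constantly, yet its average
activity stays close to a set point. A standard explanation is that calcium reports
this activity and adjusts synthesis in the cell body \citep{oleary2014}. The
products then travel through the dendrites, which is slow \citep{williams2016}, and
the resulting lag can make the loop oscillate \citep{aljaberi2019}. Feedback at the
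cell body also cannot assign different densities to different sites. This calls for
a second, local, mechanism.

\citet{aljaberi2021} proposed a compartmental model in which the local mechanism
acts on degradation rates; see also \citet{thesis}. Their Theorem~2 is the closest
result to ours. It states that the equilibrium is locally exponentially stable when
the global gain and the local time constant are both small enough, provided that
the equilibrium stays clear of a barrier on the degradation rates. Two questions
remain:
\begin{enumerate}
\item[(i)] does the neuron recover from \emph{large} perturbations, including when
the set points conflict and the barrier is active?
\item[(ii)] how \emph{fast} must local adaptation be, and how does the answer depend
on morphology?
\end{enumerate}
Related results do not settle them. \citet{aljaberi2020} treat growth rather than
adaptive degradation. Low-gain integral control \citep{desoer1985,simpson2021}
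assumes a stable plant, and here the stability of the plant is the main difficulty.
Global versions of the secant criterion \citep{arcak2006,jovanovic2008} concern
additive couplings under sector conditions, whereas the local feedback here
multiplies the state.

We first show that the equilibrium is unique (Theorem~\ref{thm:eq}). Our main result
answers (i): for small global gain, an explicit condition on each compartment gives
global stability on every network (Theorem~\ref{thm:global}). For (ii), we give a
weaker condition for local stability on trees (Theorem~\ref{thm:tree}), and prove
that both thresholds are exact in the limit of a thin barrier
(Theorem~\ref{thm:sharp}). Throughout, synthesis is cut off at zero, the local set
points are nonnegative, and the soma has positive weight in the activity readout.

Section~\ref{sec:model} describes the model. Section~\ref{sec:global} presents the
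global result, and Section~\ref{sec:morph} examines morphology and instability. The
proofs are collected after the conclusions.

\section{Transport and homeostasis}\label{sec:model}
\subsection{Trafficking}
We follow \citet{aljaberi2021}. The neuron has $n$ compartments, of which the first
is the soma. Compartment $i$ holds a mobile precursor $m_i$ and an immobile channel
species $g_i$, with
\begin{equation}\label{eq:mg}
\dot m=(L-\diag\{\omega_i\})m+Bu_+,\qquad \dot g_i=s_im_i-a_ig_i .
\end{equation}
Here $B=(1,0,\dots,0)^T$, $u_+=\max\{u,0\}$ is the synthesis rate, $s_i>0$ is a
translation rate, and $\omega_i,a_i>0$ are degradation rates. The entry
$l_{ij}\ge0$ of $L$, for $i\ne j$, is the rate of transport from $j$ to $i$. The
columns of $L$ sum to zero, and the transport graph is strongly connected.

The original model has $u$ in place of $u_+$, which allows concentrations to turn
negative after a large perturbation. The two models agree while $u\ge0$. In
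particular they agree near the equilibrium, so all our local statements hold for
both.

\subsection{Global and local feedback}
The calcium concentration is a function $\psi(G)$ of the conductance $G=c^Tg$.
Synthesis integrates its deviation from a target $r$,
\begin{equation}\label{eq:u}
\dot u=k_G\big(r-\psi(c^Tg)\big)-\gamma_Gu,\qquad k_G>0,\quad\gamma_G\ge0 .
\end{equation}
We allow the perfect integrator $\gamma_G=0$. In a nonempty set $\I$ of
compartments, degradation responds to a local set point $\bar g_i$:
\begin{equation}\label{eq:w}
\epsilon\dot\omega_i=-\gamma_L\omega_i+k_L(g_i-\bar g_i)+\phi(\omega_i),
\qquad i\in\I,
\end{equation}
where $\epsilon,\gamma_L,k_L>0$. The barrier $\phi$ keeps $\omega_i$ above a floor
$\bar\omega>0$. For $i\notin\I$, the rate $\omega_i\ge\bar\omega$ is constant.

\medskip\noindent\textit{Standing Assumption.}
We have $\bar g_i\ge0$, $c\ge0$ and $c_1>0$. The map $\psi$ is bounded and $C^1$ on
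$[0,\infty)$, has positive derivative, and satisfies $\psi(G_0)=r$ for some $G_0>0$.
The barrier is $C^1$ and nonincreasing on $(\bar\omega,\infty)$, tends to $+\infty$
at $\bar\omega$, and vanishes on $[\bar\omega+\delta,\infty)$. We call $\delta>0$
its width.

\medskip
This covers the calcium map of \citet{aljaberi2021} for depolarizing channels and
an attainable target. The state space consists of all $m,g\ge0$, $u\in\mathbb R$ and
$\omega_i>\bar\omega$, $i\in\I$.

\begin{thm}\label{thm:eq}
Under the Standing Assumption, the closed loop \eqref{eq:mg}--\eqref{eq:w} has
exactly one equilibrium in the state space. It satisfies $u^*>0$, $m^*>0$ and
$g^*>0$.
\end{thm}

\section{Regulation of channel densities}\label{sec:global}
\subsection{Limits of the timescale argument}
The earlier theorem gives no estimate of the admissible $\epsilon$ or of the basin
of attraction. Its hypothesis $\omega_i^*\ge\bar\omega+\delta$ also conflicts with a
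small gain. For fixed $\gamma_G>0$, equation \eqref{eq:u} gives $u^*=O(k_G)$, so
$g^*\to0$ as $k_G\to0$. By \eqref{eq:w}, the hypothesis requires
$g_i^*>\bar g_i+\gamma_L\bar\omega/k_L$. It therefore fails for all small $k_G$.

A low-gain theorem must thus allow an active barrier. It should also bound $k_G$
independently of $\gamma_G$, because the calcium error at equilibrium is
$\gamma_Gu^*/k_G$.

\subsection{Global stability of distributed adaptation}
Define
\begin{equation}\label{eq:par}
b=\frac{\gamma_L}{\epsilon},\qquad \kappa_i=\frac{k_L\bar g_i}{\gamma_L},\qquad
\lambda_i=\sqrt{\frac{a_i}{b}}+\sqrt{\frac{b}{a_i}},\qquad
N_i=\lambda_i(\lambda_i+2)\ge8 .
\end{equation}
Thus $b$ is the speed of adaptation, and $N_i$ grows with the separation between
this speed and the turnover rate of the channels.

\begin{thm}\label{thm:global}
Let the Standing Assumption hold, and suppose that
\begin{equation}\label{eq:cond}
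\max\{\bar\omega+\kappa_i,\ \delta\}<N_i\,\bar\omega\qquad\text{for all }i\in\I .
\end{equation}
Then there is $\bar k_G>0$ such that, for all $0<k_G\le\bar k_G$ and all
$\gamma_G\ge0$, the equilibrium of \eqref{eq:mg}--\eqref{eq:w} is locally
exponentially stable and attracts every solution in the state space. If
\eqref{eq:cond} holds for all $\epsilon\in(0,\bar\epsilon]$, one $\bar k_G$ serves
all these $\epsilon$.
\end{thm}

Condition \eqref{eq:cond} does not involve the network, the translation rates, the
calcium target or the equilibrium, although $\bar k_G$ may depend on the first
three. The requirement on $\delta$ is automatic when $\delta<8\bar\omega$. Since
$N_i>1+b/a_i$, the condition holds whenever
\[
\epsilon\le\min_{i\in\I}\frac{\gamma_L\,\bar\omega}{a_i\max\{\kappa_i,\delta\}} .
\]
Hence the fast regime of the earlier theorem is covered for all parameters
satisfying the Standing Assumption. The condition also holds for all large
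$\epsilon$. If $\kappa_i<7\bar\omega$ and $\delta<8\bar\omega$, it holds for
\emph{every} $\epsilon$.

\begin{rem}
The smallest value $N_i=8$ is the classical secant bound for a loop of three stages
\citep{tyson1978}. In general, $-1/N_i$ is the least real part of
$a_ib/((s+a_i)(s+b))$ on the imaginary axis. The main point of the proof is that
this linear constant remains valid for the bilinear dynamics, with the barrier, at
every level of synthesis.
\end{rem}

\section{Morphology and loss of stability}\label{sec:morph}
On a tree, cargo cannot circulate, and larger set points are tolerated. Let
\[
R(a,\omega)=(a+b)\Big(1+\frac{\omega}{a}\Big)\Big(1+\frac{\omega}{b}\Big).
\]
Then $R(a_i,\omega)\ge N_i\omega$, with equality exactly at $\omega=\sqrt{a_ib}$.

\begin{thm}\label{thm:tree}
Let the Standing Assumption hold and let the transport graph be a tree. Suppose that
\begin{equation}\label{eq:tree}
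\bar\omega+\max_{i\in\I}\kappa_i<R(a,\bar\omega)\qquad
\text{for all }a\in[\min_{\I}a_i,\max_{\I}a_i].
\end{equation}
Then there is $\bar k_G>0$ such that the equilibrium is locally exponentially stable
for all $0<k_G\le\bar k_G$ and all $\gamma_G\ge0$.
\end{thm}

The next theorem is a converse to both stability results.

\begin{thm}\label{thm:sharp}
Let all compartments adapt, with common values $a,\kappa,N$ of $a_i,\kappa_i,N_i$.
Put $\omega_\delta=\bar\omega+\delta$. Call a network \emph{destabilizable} if there
are positive $s_i$ and $c$ such that, for each sufficiently small $k_G>0$, the
equilibrium is unstable for all sufficiently small $\gamma_G\ge0$.
\begin{enumerate}
\item[(a)] If $\omega_\delta+\kappa>N\omega_\delta$, some ring with transport in
both directions is destabilizable.
\item[(b)] If $\omega_\delta+\kappa>R(a,\omega_\delta)$, every network, and in
particular every tree, is destabilizable.
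\end{enumerate}
\end{thm}

As $\delta\to0$, these are the reverse inequalities of \eqref{eq:cond} and
\eqref{eq:tree}. So, for thin barriers and apart from the case of equality, local
stability on all networks and global stability on all networks have the same
low-gain threshold, $\kappa=(N-1)\bar\omega$.

As an illustration, take the values $a_i=0.1$, $\gamma_L=1$, $\epsilon=0.1$ and
$k_L=20$ simulated by \citet{aljaberi2021}. Since
$R(a,\bar\omega)\ge a+b+4\bar\omega$, condition \eqref{eq:tree} holds for every floor
and barrier when $\bar g_i\le0.505$. This includes their set point $\bar g_i=0.5$.
For that set point $N_i=122.21$, and \eqref{eq:cond} holds if $\bar\omega\ge0.083$
and $\delta\le10$. These statements concern small $k_G$, and do not certify the
particular global gain used in those simulations.

\section{Conclusions}
Under the explicit condition \eqref{eq:cond}, distributed adaptation and low-gain
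homeostasis together bring the model to its unique equilibrium from every initial
state, whether or not the set points are compatible. For thin barriers the condition
cannot be weakened without restricting the network. On trees, \eqref{eq:tree} is the
corresponding threshold for local stability. We have not proved that \eqref{eq:tree}
gives global stability, and we have not determined the largest admissible $k_G$.

\section{Proofs}
Put $\nu_i=k_Ls_i/(\gamma_La_i)$, $x_i=\nu_im_i$ and $z_i=k_Lg_i/\gamma_L$. For
$i\in\I$,
\begin{equation}\label{eq:loc}
\dot z_i=a_i(x_i-z_i),\qquad \dot\omega_i=b\big(z_i-h_i(\omega_i)\big),\qquad
h_i(\omega)=\omega+\kappa_i-\phi(\omega)/\gamma_L .
\end{equation}
The map $h_i:(\bar\omega,\infty)\to\mathbb R$ is a $C^1$ bijection with slope at
least $1$, and $h_i(\omega)\le\omega+\kappa_i$. The \emph{plant} is
\eqref{eq:mg}, \eqref{eq:w}, with state $\xi=(m,g,\omega_\I)$ and an input $v\ge0$
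in place of $u_+$.

We use two standard properties of $L$ \citep{farina2000}. For diagonal
$D\ge\bar\omega I$, the matrix $(D-L)^{-1}=\int_0^\infty e^{(L-D)t}dt$ is positive,
with column sums at most $1/\bar\omega$. Also, $Lp=0$ for some $p>0$. Let
$P=\diag\{1/p_i\}$. The matrix $(l_{ij}p_j)$ has zero row and column sums, so
\begin{equation}\label{eq:P}
m^TPLm=-\tfrac12\sum_{i\ne j}l_{ij}p_j\,(m_i/p_i-m_j/p_j)^2\le0
\qquad(m\in\mathbb R^n).
\end{equation}
A diagonal metric for the transport is also used by \citet{aljaberi2021}.

\subsection*{Theorem \ref{thm:eq}}
Let $\Omega_i(m_i)=h_i^{-1}(\nu_im_i)$ for $i\in\I$, and $\Omega_i=\omega_i$
otherwise. Steady states of the plant correspond to fixed points of
$m\mapsto(\diag\{\Omega_i(m_i)\}-L)^{-1}Bv$. This map preserves the simplex
$\{m\ge0:\sum m_i\le v/\bar\omega\}$, so Brouwer's theorem gives a fixed point. Steady
states $m,\hat m$ for inputs $v,\hat v$ satisfy
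\[
m-\hat m=(D-L)^{-1}B\,(v-\hat v),
\]
where $D_{ii}\ge\bar\omega$ is a secant slope of $m_i\Omega_i(m_i)$. Hence the steady
state $\xi^*(v)$ is unique and Lipschitz in $v$. Each $m_i^*(v)$ increases from
$m_i^*(0)=0$, with slope bounded away from zero on bounded intervals. Moreover
$m_1^*(v)\to\infty$, because $v\le(\Omega_1(m_1^*)-l_{11})m_1^*$. So
$c^Tg^*(u_0)=G_0$ for exactly one $u_0>0$.

Equilibria of the closed loop correspond to zeros of
\begin{equation}\label{eq:Phi}
\Phi(u)=\gamma_Gu+k_G\big(\psi(c^Tg^*(u_+))-r\big).
\end{equation}
This function is negative for $u\le0$, strictly increasing for $u\ge0$, and
nonnegative at $u_0$. It has a single zero $u^*\in(0,u_0]$. \qed

\subsection*{Theorem \ref{thm:global}}
Part 1 confines the plant to a compact set. Part 2 proves that it is stable for
every constant input. Part 3 closes the global loop.

Let $\epsilon$ be fixed, or range over $(0,\bar\epsilon]$, according to the claim
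being proved. Then $b\ge b_0>0$. Each $N_i$ is continuous in $\epsilon$ and tends to
infinity as $\epsilon\to0$. So there is a single $\eta\in(0,\bar\omega)$ such that
\begin{equation}\label{eq:margin}
\max\{\bar\omega+\kappa_i,\delta\}\le N_i\uw,\qquad \uw:=\bar\omega-\eta .
\end{equation}
Constants denoted by $C$ are independent of $\epsilon$, $k_G$, $\gamma_G$ and the
solution. We will twice use an observation in the spirit of \citet{datko1972}. If a
function $\varrho\ge0$ satisfies
\begin{equation}\label{eq:datko}
\varrho(t)^2+\int_{t_0}^t\varrho^2\le C\varrho(t_0)^2\qquad\text{for all }t_0\le t,
\end{equation}
then $(t-t_0)\varrho(t)^2\le C\int_{t_0}^t\varrho^2\le C^2\varrho(t_0)^2$. Thus
$\varrho$ halves over every interval of length $4C^2$.

\medskip\noindent\textbf{Part 1: an absorbing set}

\smallskip\noindent\emph{Part 1.a: a first bound.}
Take $k_G\sup|r-\psi|\le\frac13$. Then $|u|$ grows at most linearly and
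$\limsup\gamma_G|u|\le\frac13$, so eventually $|\dot u|\le1$. The vectors $m,g$ stay
nonnegative. With $M=\sum m_i$,
\begin{equation}\label{eq:casc}
\dot M\le u_+-\bar\omega M,\qquad \dot g_i\le s_iM-a_ig_i,\qquad
\dot\omega_i\le b(z_i-\omega_i)\ \text{ if }\omega_i\ge\bar\omega+\delta .
\end{equation}
Also $\dot\omega_i\ge b$ if $h_i(\omega_i)\le-1$. Solutions therefore exist for all
$t\ge0$.

Suppose that $|\dot u|\le1$, and that a scalar $y$ obeys
$\dot y\le\alpha(C(1+u_+)-y)$ whenever the right side is negative, with $\alpha>0$.
Then $\limsup\,(y-C(1+u_+))\le C/\alpha$. Applying this successively to the three
inequalities in \eqref{eq:casc} gives $|\xi|\le C_0(1+u_+)$ for all large $t$, with a
uniform constant $C_0$.

\smallskip\noindent\emph{Part 1.b: synthesis is eventually bounded.}
Let $\Gamma=(G_0+1)/c_1$, and fix $T>0$ with $s_1e^{-a_1}e^{b_0T}>2C_0\Gamma$. Suppose
that $t$ is large, $u(t)\ge3$ and $g_1(t)\le\Gamma$. Since $\dot g_1\ge-a_1g_1$, we
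have $g_1\le\Gamma e^{a_1(T+2)}$ on $[t-T-2,t]$. By \eqref{eq:casc} and Part 1.a,
\[
\omega_1-l_{11}\le Q:=C_T+C_0e^{-b_0T}u(t)\qquad\text{on }[t-2,t],
\]
for a uniform constant $C_T\ge1$. This is trivial if $1\notin\I$. On that interval
$\dot m_1\ge u(t)-2-Qm_1$, so $m_1\ge(u(t)-2)/(2Q)$ on $[t-1,t]$. Hence
\[
\Gamma\ge g_1(t)\ge s_1e^{-a_1}\,\frac{u(t)-2}{2Q}.
\]
By the choice of $T$, this is impossible once $u(t)\ge U$, for a uniform constant
$U>u_0$. At large times, $u\ge U$ therefore implies
$\dot u\le-k_G(\psi(G_0+1)-r)<0$. So eventually $u\le U$.

\smallskip\noindent\emph{Part 1.c: degradation rates cannot fall too fast.}
Fix $i\in\I$ and drop the index. Let a prime denote
$\frac{a+b}{2ab}\frac{d}{dt}$, and set
\[
q=\frac{2b}{a+b}\big(z-h(\omega)\big),\qquad \mu=\frac{\lambda^2}4\ge1,\qquad
\Lambda=\frac{a+b\,dh/d\omega}{a+b}\ge1 .
\]
Then \eqref{eq:loc} becomes
\begin{equation}\label{eq:lien}
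\omega'=\mu q,\qquad q'=x-h(\omega)-2\mu\Lambda q .
\end{equation}
Let $\zeta=q+\omega+\kappa$. Where $\zeta\le0$, we have $q\le-\bar\omega$ and
\[
\zeta'=x-h(\omega)+\mu(2\Lambda-1)|q|\ge-(\omega+\kappa)+|q|\ge0 .
\]
Thus $\{\zeta\ge0\}$ is forward invariant. It is reached in finite time, since
otherwise $\omega'\le-\bar\omega$ forever.

Let $\bar M=1+U/\bar\omega$. Let $\cK$ be the set of plant states with $M\le\bar M$,
with $z_i\le\nu_i\bar M$ for all $i$, and with
\[
-1\le h_i(\omega_i)\le\nu_i\bar M,\qquad \zeta_i\ge0\qquad(i\in\I).
\]
This set is forward invariant for inputs with values in $[0,U]$, and every
closed-loop solution eventually stays in it. It lies in a compact subset of the
state space of the plant that is independent of $\epsilon$. It contains $\xi^*(v)$
for $0\le v\le U$, as an interior point if $v>0$.

\medskip\noindent\textbf{Part 2: stability of the plant at constant synthesis}

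\smallskip
Fix $v\in[0,U]$, and let stars refer to $\xi^*(v)$. In a compartment $i\in\I$, put
\[
K=x^*=h(\omega^*)\ge0,\qquad X=x-K,\qquad Y=\omega-\omega^*,\qquad H=h(\omega)-K .
\]
Then $H$ has the sign of $Y$, and $|H|\ge|Y|$. We construct $W(Y,q)$ such that, along
solutions in $\cK$ and uniformly in $v$,
\begin{equation}\label{eq:key}
W'\le(\omega-\eta)X^2+KXY\quad\text{a.e.},\qquad |W|\le C(Y^2+q^2).
\end{equation}
This is a dissipation inequality in the sense of \citet{willems1972}, except that we
do not require $W\ge0$. Using the slope of a nonlinearity in such a construction goes
back to \citet{yakubovich1965}.

\smallskip\noindent\emph{Part 2.a: a family of storage functions.}
Choose $\tau>0$, a cap $\bar w\in(0,\infty]$, and functions $f(Y)$, $k(Y)$ and
$\rho(Y)>0$, with $f(0)=0$. Write $f_Y=df/dY$ and
\[
d=Y-f,\quad w=\min\{f+\tau q,\bar w\},\quad \bar f=\min\{f,\bar w\},\quad
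A=\mu(2\Lambda-f_Y/\tau).
\]
Define
\begin{equation}\label{eq:W}
W=\frac1\tau\int_0^{f+\tau q}\min\{s,\bar w\}\,ds+\frac1\mu\int_0^Y(A\bar f-k).
\end{equation}
By \eqref{eq:lien}, $W'=w(X-H)-(A(w-\bar f)+k)q$. Therefore
\begin{equation}\label{eq:E}
E:=\rho X^2+XY-W'=\rho X^2+(Y-w)X+wH+\big(A(w-\bar f)+k\big)q .
\end{equation}
Below, $f$ is continuous, and $f_Y$ and $k$ have finitely many jumps. So $W$ is
absolutely continuous along solutions. The identity holds almost everywhere, since
$q=0$ at almost every time at which $Y$ is at a jump.

Consider first $\bar w=\infty$ and $k=-\tau(H+d/(2\rho))$. Minimizing over $X$ gives
\[
E\ge fH-\frac{d^2}{4\rho}+\Big(A\tau-\frac{\tau^2}{4\rho}\Big)q^2 .
\]
Hence $E\ge0$ provided that
\begin{equation}\label{eq:two}
d^2\le4\rho fY,\qquad f_Y\le2\tau-\frac{\tau^2}{\lambda^2\rho}.
\end{equation}
Here we used that the first condition forces $fY\ge0$, and so $fH\ge fY$.

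\smallskip\noindent\emph{Part 2.b: the case $K\le4N\uw$.}
The choice $\rho=1/N$, $\tau=\lambda/(\lambda+2)$, $f=\tau Y$ gives equality in both
conditions of \eqref{eq:two}. Call the resulting function $W_1$. If $K\le N\uw$, then
$KW_1$ satisfies the first inequality of \eqref{eq:key}.

Now suppose $0<K_1:=K-N\uw\le3N\uw$. By \eqref{eq:margin} and
$K\le\omega^*+\kappa$, we have $K_1\le\Delta:=\omega^*-\bar\omega$. For
$Y\ge-\Delta$, choose
\[
\rho=\frac1{4N}+\frac34\Big(1+\frac Y\Delta\Big),\qquad \tau=\frac12,\qquad
f_Y=1-\frac1{4\lambda^2\rho}.
\]
The second condition of \eqref{eq:two} holds. We have $d=\theta Y$, where $\theta$ is
the mean of $1/(4\lambda^2\rho)$ between $0$ and $Y$. Since $4\rho\ge1/N$, the first
condition follows from $N\theta^2+\theta\le1$. The mean is largest at $Y=-\Delta$,
and $N\le2\lambda^2$, so
\[
0<\theta\le\frac{\log(1+3N)}{3\lambda^2}\le\frac{2\log(1+3N)}{3N}.
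\]
The function $\log(1+3N)/\sqrt N$ decreases for $N\ge8$. Evaluating at $N=8$ gives
$N\theta^2<0.58$ and $\theta<0.27$, as required.

Call this second function $W_2$, and let $W=(N\uw-\frac13K_1)W_1+\frac43K_1W_2$. The
coefficients are nonnegative and sum to $K$. Thus
\[
W'\le\big(\uw+K_1(1+Y/\Delta)\big)X^2+KXY\le(\omega-\eta)X^2+KXY .
\]

\smallskip\noindent\emph{Part 2.c: the case $K>4N\uw$.}
By \eqref{eq:margin}, $\omega^*-\bar\omega\ge K-N\uw>\delta$. So
$h(\omega)=\omega+\kappa$ for $\omega\ge\omega^*$. Divide
$x,q,h,\omega,\kappa,\bar\omega,\eta$ by $K$, which leaves \eqref{eq:lien} unchanged.
In these units $K=1$, and it suffices to obtain $E\ge0$ with $\rho=\omega-\eta$. The
storage function in the original units is then $K^3W(Y/K,q/K)$.

Put $y=\omega+\kappa=1+Y$ and $y_0=\bar\omega+\kappa<\frac14$. By \eqref{eq:margin},
$x\ge0$ and Part 1.c,
\begin{equation}\label{eq:facts}
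y>y_0,\qquad y-\tfrac14<\rho<y,\qquad y\le N\rho,\qquad X\ge-1,\qquad q\ge-y .
\end{equation}
Take $\tau=1$ and $\bar w=\frac12$.

\emph{For $Y\ge0$}, take $f=Y$ and $k=0$. Then $H=Y$, $A=\mu\ge1$,
$\rho>Y+\frac34$ and $-1\le w\le\frac12$. We also have $(w-\bar f)q\ge0$ and
$(w-\bar f)q\ge(w-\bar f)(w-Y)$. Indeed, $q=w-Y$ below the cap, while $q\ge w-Y$ and
$w\ge\bar f$ at the cap. Minimizing \eqref{eq:E} over $X$ gives
\[
E\ge w^2+\bar f\,(Y-w)-\frac{(Y-w)^2}{4\rho}.
\]
If $Y\le\frac12$, the first two terms equal $w^2-wY+Y^2\ge\frac12(Y-w)^2$, so
$E\ge0$. If $Y>\frac12$, then $\bar f=\frac12$ and $0\le Y-w\le2\rho$, so again
$E\ge0$.

\emph{For $Y<0$}, let $\rho^*=\rho(0)<1$ and take
\[
f=1.7\,Y+\lambda^{-2}\ell,\qquad \ell=\log(\rho^*y/\rho).
\]
The function $\ell$ is convex and decreasing in $y$, vanishes at $y=1$, and is at most
$\log N$ at $y_0$. Hence $0\le\ell\le\frac43|Y|\log N$. Moreover
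$\frac43\lambda^{-2}\log N\le\frac83N^{-1}\log N\le\log2<0.7$. It follows that
\[
0\le d\le0.7|Y|,\qquad f=-(|Y|+d),\qquad A\ge A_0:=0.3+\frac1{4\rho}-\frac1{4y}.
\]
Let $\hat q=\frac12-f$ and $\bar q=\min\{q,\hat q\}$. Then $w=f+\bar q$, $\bar f=f$
and $\bar qq\ge0$. Set $\sigma=0$ for $y\ge\frac38$, and $\sigma=d$ otherwise. Since
$X\ge-1$, we have $dX\ge(d-\sigma)X-\sigma$. Inserting this in \eqref{eq:E} and
minimizing over $X$ gives
\[
E\ge S(q):=-\frac{(d-\sigma-\bar q)^2}{4\rho}-\sigma+(f+\bar q)H+(A_0\bar q+k)q .
\]
We claim that $S(0)\ge0.58Y^2$. If $y\ge\frac38$, then $\rho>\frac18$ and
$S(0)\ge Y^2+d|Y|-2d^2\ge0.72Y^2$. If $y<\frac38$, then $y<0.6|Y|$ and
$S(0)\ge Y^2-d\,y\ge0.58Y^2$.

Now choose
\[
\chi=\Big(\frac1{4y}-0.3\Big)_+,\qquad k=\chi(\hat q-y)-H-\frac{d-\sigma}{2\rho}.
\]
For $-y\le q\le\hat q$, expanding the square yields
\[
S(q)\ge S(0)+\chi(\hat q-y)q-\chi q^2=S(0)-\chi y\hat q+\chi(\hat q-q)(q+y).
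\]
This is nonnegative, because
\[
\chi y\hat q\le(0.3|Y|-0.05)_+\,(0.5+1.7|Y|)\le0.58Y^2 .
\]
The last step holds since $0.07t^2-0.065t+0.025$ has no real root. For $q\ge\hat q$,
the function $S$ is affine, and its constant term is negative because $H<0$. As
$\hat q>0$ and $S(\hat q)\ge0$, its slope is positive. Thus $E\ge0$ for all
$q\ge-y$, which is the range allowed by \eqref{eq:facts}.

\smallskip\noindent\emph{Part 2.d: size of $W$.}
On $\cK$ we have $K\le C$, $\Lambda\le dh/d\omega\le C$ and $|H|\le C|Y|$. In every
case $\frac12\le\tau\le1$. In Part 2.b, $\lambda^2\rho\ge\frac18$. In Part 2.c, the
rescaled $\rho$ and $y$ are at least $1/C$, and $\chi=0$ for $|Y|\le\frac16$. So
always $|f_Y|\le C$ and $|k|/\mu\le C|Y|$. The bound on $|W|$ follows from
\eqref{eq:W}, and \eqref{eq:key} is proved.

\smallskip\noindent\emph{Part 2.e: summing over the network.}
Let tildes denote deviations from $\xi^*(v)$, and let $\varrho=|\tilde\xi|$. We have
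the exact identity
$\omega_im_i-\omega_i^*m_i^*=\omega_i\tilde m_i+m_i^*\tilde\omega_i$. For $i\in\I$,
its product with $\tilde m_i$ is $\nu_i^{-2}(\omega_iX_i^2+K_iX_iY_i)$. Let $W^{(i)}$
be the function in \eqref{eq:key}, and put
\[
V=\frac12\tilde m^TP\tilde m+\sum_{i\in\I}\frac{a_i+b}{2a_ib}\,
\frac{W^{(i)}}{p_i\nu_i^2}.
\]
By \eqref{eq:P} and \eqref{eq:key}, $\dot V\le-\eta\,\tilde m^TP\tilde m$ and
$|V|\le C\varrho^2$. Since $V$ is bounded on $\cK$, we get
$\tilde m\in L_2(0,\infty)$. From \eqref{eq:loc},
\[
\tfrac{d}{dt}\tilde z_i^2\le a_i(\tilde x_i^2-\tilde z_i^2),\qquad
\tfrac{d}{dt}\tilde\omega_i^2\le b(\tilde z_i^2-\tilde\omega_i^2),
\]
where the first inequality holds in every compartment. So
$\|\varrho\|_{L_2}\le C(\varrho(0)+\|\tilde m\|_{L_2})$. In particular $V\to0$ along a
sequence of times. Integrating $\dot V$ up to these times gives
$\|\tilde m\|_{L_2}\le C\varrho(0)$, and hence $\|\varrho\|_{L_2}\le C\varrho(0)$.

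Next take two plant solutions $\xi,\hat\xi$ in $\cK$, with possibly varying inputs
$v,\hat v$. Since $h_i$ has slope at least $1$, for every $b$ we have
\[
|\omega_i-\hat\omega_i|(t)\le|\omega_i-\hat\omega_i|(0)+\sup_{[0,t]}|z_i-\hat z_i| .
\]
Gr\"onwall's inequality, applied to \eqref{eq:mg}, then gives
\begin{equation}\label{eq:lip}
|\xi-\hat\xi|(t)\le Ce^{Ct}\Big(|\xi-\hat\xi|(0)+\sup_{[0,t]}|v-\hat v|\Big).
\end{equation}
Thus $\varrho(t)\le C\varrho(0)$ for $t\le1$, and
$\varrho(t)^2\le C\int_{t-1}^t\varrho^2\le C\varrho(0)^2$ for $t\ge1$. By invariance
of $\cK$, \eqref{eq:datko} holds. So there is $T_0$, independent of $v\in[0,U]$ and
of $\epsilon$, such that
\begin{equation}\label{eq:half}
|\xi(T_0)-\xi^*(v)|\le\tfrac12|\xi(0)-\xi^*(v)|\qquad\text{for all }\xi(0)\in\cK .
\end{equation}

\medskip\noindent\textbf{Part 3: closing the global loop}

\smallskip
As is usual in low-gain integral control \citep{desoer1985,simpson2021}, we measure
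the plant state from its moving steady state. Consider a closed-loop solution with
$\xi(0)\in\cK$ and $u\le U$ on $[0,t_1]$. Put $e=\xi-\xi^*(u_+)$, and let $\|\cdot\|$
be the norm of $L_2(0,t_1)$.

Compare $\xi$ with the plant solution that starts at $\xi(t)$ and has constant input
$u_+(t)$. By \eqref{eq:lip} and the Lipschitz property of $\xi^*$,
\[
|e(t+s)|\le C|e(t)|+C\int_t^{t+s}|\dot u|\qquad(0\le s\le T_0,\ t+s\le t_1).
\]
For $s=T_0$, \eqref{eq:half} allows the first constant to be $\frac12$. Taking $L_2$
and supremum norms, separately before and after time $T_0$, we obtain
\begin{equation}\label{eq:gain}
\|e\|+\sup_{[0,t_1]}|e|\le C\big(|e(0)|+\|\dot u\|\big).
\end{equation}

By \eqref{eq:u} and \eqref{eq:Phi}, $|\dot u+\Phi(u)|\le Ck_G|e|$. Let
$\Xi(u)=\int_{u^*}^u\Phi\ge0$. Squaring and integrating gives
\[
\|\dot u\|^2+\|\Phi(u)\|^2+2\,\Xi(u(t_1))\le2\,\Xi(u(0))+Ck_G^2\|e\|^2 .
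\]
Insert \eqref{eq:gain}. For $k_G$ below a constant $\bar k_G$, independent of
$\gamma_G$ and $\epsilon$, the term $Ck_G^2\|\dot u\|^2$ is absorbed by the left side.
Using \eqref{eq:gain} once more,
\begin{equation}\label{eq:final}
|e(t_1)|^2+\Xi(u(t_1))+\|e\|^2+\|\Phi(u)\|^2\le C\big(|e(0)|^2+\Xi(u(0))\big).
\end{equation}

Now fix $k_G$ and $\gamma_G$, and allow constants to depend on them. By the proof of
Theorem~\ref{thm:eq}, $\Xi(u)\to\infty$ as $|u|\to\infty$. On bounded sets, both
$\Phi(u)^2$ and $\Xi(u)$ are bounded above and below by positive multiples of
$(u-u^*)^2$.

By Part 1, every solution satisfies \eqref{eq:final} for all $t_1$ after a shift of
time. Hence $u$ is bounded, and $\varrho=|e|+|u-u^*|$ satisfies \eqref{eq:datko},
with a constant depending on this bound. As $\varrho$ is equivalent to the distance
from the equilibrium, the solution converges exponentially.

Finally, a solution that starts near the equilibrium has $\xi(0)\in\cK$, and
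\eqref{eq:final} prevents $u$ from reaching $U$. So \eqref{eq:datko} holds from time
zero, with one constant for all such solutions. This is local exponential
stability. \qed

\subsection*{Theorem \ref{thm:tree}}
\textbf{Part 1: reduction to a single compartment}

\smallskip
Let $J(v)$ be the Jacobian of the plant at $\xi^*(v)$. For $i\in\I$, put
$b_i=b\,\frac{dh_i}{d\omega}(\omega_i^*)\ge b$ and $D_i=(s+a_i)(s+b_i)$. Recall that
$0\le K_i\le\omega_i^*+\kappa_i$. Eliminating $g$ and $\omega$ shows that a number $s$
with $\operatorname{Re}s\ge0$ is an eigenvalue of $J(v)$ exactly when
\begin{equation}\label{eq:eig}
(L\hat m)_i=\Big(s+\omega_i^*+\frac{K_ia_ib}{D_i}\Big)\hat m_i,\qquad i=1,\dots,n,
\end{equation}
for some complex $\hat m\ne0$. The fraction is omitted for $i\notin\I$.

Suppose that such an $s$ exists. We average \eqref{eq:eig} over the compartments, an
idea familiar from scalable stability tests \citep{lestas2006,pates2019}. On a tree,
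summing $Lp=0$ over one side of an edge gives $l_{ij}p_j=l_{ji}p_i$. So $PL$ is
symmetric, and it is negative semidefinite by \eqref{eq:P}. Scale $\hat m$ so that
the numbers $\theta_i=|\hat m_i|^2/p_i$ sum to one. Then
\[
s+\hat\omega+\sum_{i\in\I}\frac{\theta_iK_ia_ib}{D_i}=0,\qquad
\hat\omega=\sum_i\theta_i\omega_i^*-\hat m^HPL\hat m\ge\bar\omega .
\]
Also $\hat K:=\sum_\I\theta_iK_i\le\hat\omega+\max\kappa_i$. We have $\hat K>0$, since
otherwise $s=-\hat\omega$.

Let $\langle\cdot\rangle$ be the mean over $\I$ with weights
$\theta_iK_ia_ib/|D_i|^2$, and let $\Theta$ be the total weight. The sum above equals
$\Theta\overline{\langle D_i\rangle}$. With $a=\langle a_i\rangle$, we have
$\langle D_i\rangle=s^2+d_1s+d_0$, where $d_1\ge a+b$ and $d_0\ge ab$. Multiplying by
$\langle D_i\rangle$ gives
\[
(s+\hat\omega)(s^2+d_1s+d_0)+\beta=0,\qquad \beta=\Theta|\langle D_i\rangle|^2\ge0 .
\]
By the Cauchy--Schwarz inequality,
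$\beta\le\Theta a\langle|D_i|^2/a_i\rangle=ab\hat K$. Since
$\partial R/\partial\omega\ge1$, condition \eqref{eq:tree} gives
$\hat K<R(a,\hat\omega)$. Therefore
\[
\beta<(a+b)(a+\hat\omega)(b+\hat\omega)\le d_1(\hat\omega^2+d_1\hat\omega+d_0).
\]
This is the Routh--Hurwitz condition for the real cubic of which $s$ is a root. So
$\operatorname{Re}s<0$, a contradiction. Thus $J(v)$ is Hurwitz for all $v\ge0$.

\medskip\noindent\textbf{Part 2: the global loop}

\smallskip
Let $\mathcal T_v(s)$ be the transfer function of the linearized plant from synthesis
to calcium. Positivity of $(D-L)^{-1}$ gives $\mathcal T_v(0)>0$. The matrices $J(v)$,
$0\le v\le u_0$, form a compact Hurwitz family. By the resolvent identity,
$|\mathcal T_v(s)-\mathcal T_v(0)|\le C|s|$ on $\operatorname{Re}s\ge0$, uniformly in
these $v$.

A closed-loop eigenvalue with $\operatorname{Re}s\ge0$ would satisfy
$s+\gamma_G+k_G\mathcal T_{u^*}(s)=0$, and hence
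\[
|s|<|s+\gamma_G+k_G\mathcal T_{u^*}(0)|\le Ck_G|s| .
\]
This is impossible for $k_G\le1/C$. \qed

\subsection*{Theorem \ref{thm:sharp}}
Given $L$, put $K=\omega_\delta+\kappa$ and $m^*=(\omega_\delta I-L)^{-1}B>0$. Choose
$s_i$ so that $\nu_im_i^*=K$, and then $c>0$ so that $c^Tg^*=G_0$. For $\gamma_G=0$
and every $k_G$, the equilibrium has $u^*=1$ and $\omega_i^*=\omega_\delta$. The
derivative of $\phi$ vanishes there, so \eqref{eq:eig} reads
\[
L\hat m=F(s)\hat m,\qquad F(s)=s+\omega_\delta+\frac{Kab}{(s+a)(s+b)} .
\]
In case (b), the Routh--Hurwitz criterion gives a zero of $F$ with
$\operatorname{Re}s>0$. Every $L$ has the eigenvalue $0$, so $J(1)$ has an eigenvalue
with positive real part.

In case (a), let $\lambda$ be the common value of the $\lambda_i$. At
$s=\mathrm i\sqrt{ab(1+\lambda)}$ we have
$\operatorname{Re}F(s)=\omega_\delta-K/N<0$. Hence $\operatorname{Re}F(s_0)<0$ for
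some $s_0$ with $\operatorname{Re}s_0>0$. We use the known fragility of long directed
rings \citep[see][]{tegling2023}. A ring with forward rate $v_f$ and backward rate
$v_b$ has the eigenvalue
\[
-(v_f+v_b)(1-\cos\vartheta)+\mathrm i(v_f-v_b)\sin\vartheta,\qquad\vartheta=2\pi/n .
\]
Equating it to $F(s_0)$ determines $v_f$ and $v_b$. Both are positive when
$|\operatorname{Im}F(s_0)|\tan(\pi/n)<|\operatorname{Re}F(s_0)|$, which holds for
large $n$. Then $s_0$ is an eigenvalue of $J(1)$.

At $k_G=\gamma_G=0$, the closed-loop Jacobian at this state is block triangular, with
$J(1)$ as a diagonal block. In both cases, an eigenvalue with positive real part
therefore persists for small $k_G>0$. For each such $k_G$ it persists for small
$\gamma_G$, because the zero of \eqref{eq:Phi} depends continuously on
$\gamma_G$. \qed

\end{document}
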